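\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{proposition}[theorem]{\bf Proposition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE The least signal-to-noise ratio for verifying dissipativity\\
from one input-state trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dissipativity of an unknown discrete-time linear system can be verified from one noisy input-state trajectory if the noise is small enough. We ask how small it has to be when the system, the input and the data length are all as favorable as possible. We consider $n$ states, $m\le n$ inputs, a trajectory starting at rest, and process noise on all states with a known spectral norm bound $\bar w$. Suppose that the noise happens to vanish. Then the infimal state energy at which a finite $\mathcal{L}_2$-gain can be verified, strictly and with a common positive definite quadratic storage function, is exactly $\bar w^2\sum_{j=1}^n\lceil j/m\rceil^2\approx \bar w^2n^3/(3m^2)$. Tapered delay lines are optimal. If the actual noise may have norm up to $\theta\bar w$, the leading term for large $n/m$ is multiplied by $1-\theta^2$ as long as $\theta\le1/\sqrt2$, and it drops to $\bar w^2n/2$ beyond this threshold. For $\theta<1/\sqrt2$ and large $n/m$, the order $n^3/m^2$ remains necessary when every system consistent with the data may have its own storage function.
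\end{abstract}

\section{Introduction}
A sufficiently rich trajectory of a linear time-invariant (LTI) system can take the place of a model \cite{Willems05}. When the data do not single out the system, a property can still be guaranteed by establishing it for all systems that explain the data \cite{Waarde20}. Koch, Berberich and Allg\"ower \cite{Koch20} used this principle to verify dissipativity over the infinite horizon from one input-state trajectory affected by process noise. The matrix S-lemma \cite{Waarde22a} has since led to tight versions of their test \cite{Koch22,Waarde22b}, and further noise models have been treated \cite{Huang26}. All these results decide whether given data suffice. In the first example of \cite{Koch20}, the guaranteed bound deteriorates steeply at a rather small noise level. One may wonder whether the randomly drawn system and input are to blame, or whether there is a noise level that no system of the same size can withstand in any experiment.

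The limits of learning from one trajectory have been studied from several sides. Some classes of underactuated systems need exponentially many samples for identification or stabilization \cite{Tsiamis21,Tsiamis22}. These are statements about the worst system of a class. Diagonalizable systems with clustered eigenvalues have nearly singular controllability Gramians, but this cannot extend to all systems, since the Gramian of a shift register is the identity \cite{Olshevsky15}. Closest to our question are two recent papers by Peregudin and Dinh on stabilization with bounded inputs. In \cite{Peregudin26a}, they find the exact noise limits of scalar systems and deduce bounds for larger systems from a single real mode. In \cite{Peregudin26b}, they compute the noise bound tolerated by a given error-free record via a semidefinite program, and they compare short experiments with the best experiment on the same system, up to dimension-dependent constants. These limits depend on the particular system or record. We are not aware of a sharp limit that holds for all systems of given dimensions.

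In the present paper, we determine such a limit for process noise that acts on all states and is bounded by $\bar w$ in the spectral norm. Since the input can be rescaled when the system is free, we compare $\bar w$ with the size of the measured states. We show that a common quadratic Lyapunov function forces the singular values of the state data to satisfy a discrete Hardy inequality, provided that the actual noise has norm at most $\bar w/\sqrt2$. For trajectories starting at rest, this yields the least signal-to-noise ratio, exactly for vanishing noise and to leading order in $n/m$ otherwise. It is cubic in $n$ up to the threshold $\bar w/\sqrt2$ and linear above it. The optimal systems in the cubic regime are delay lines, whose extremal role for a different criterion, the memory of linear networks, was observed in \cite{Ganguli08}. Finally, we show that strictly below the threshold the cubic growth is not caused by the use of a common storage function.

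\section{Problem setup}
We consider discrete-time LTI systems
\begin{align}
\begin{split}
x_{k+1}&=Ax_k+Bu_k+w_k,\\
y_k&=Cx_k+Du_k,
\end{split}
\label{eq:sys}
\end{align}
with $x_k,w_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, $y_k\in\mathbb{R}^p$ and $1\le m\le n$. The matrices $A$, $B$ are unknown, while $C\ne0$ and $D$ are known. One trajectory is recorded in
\begin{align*}
X&:=\begin{pmatrix}x_0&\cdots&x_{N-1}\end{pmatrix},&
X_+&:=\begin{pmatrix}x_1&\cdots&x_N\end{pmatrix},\\
U&:=\begin{pmatrix}u_0&\cdots&u_{N-1}\end{pmatrix},&
Z&:=\begin{pmatrix}X^\top&U^\top\end{pmatrix}^\top.
\end{align*}
As in \cite{Koch20}, we assume throughout that $\rank Z=n+m$. We write $\Gamma:=XX^\top$ and denote the singular values of $X$ in \emph{increasing} order by $\sigma_1\le\dots\le\sigma_n$. Further, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $(\cdot)^\dagger$ the pseudoinverse and $e_j$ the $j$-th unit vector.

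The actual noise $\hat W=\begin{pmatrix}\hat w_0&\cdots&\hat w_{N-1}\end{pmatrix}$ is unknown, except for a bound $\|\hat W\|\le\bar w$ with $\bar w>0$. Both examples in \cite{Koch20} use a noise set of this form. The systems consistent with the data form the compact set
\begin{align*}
\Sigma_{X,U}=\{(A_d,B_d)\mid \|X_+-A_dX-B_dU\|\le\bar w\}.
\end{align*}
Given a quadratic supply rate
\begin{align*}
s(u,y)=\begin{pmatrix}u\\y\end{pmatrix}^\top\Pi\begin{pmatrix}u\\y\end{pmatrix},
\qquad \Pi=\begin{pmatrix}R&S^\top\\S&Q\end{pmatrix}=\Pi^\top,
\end{align*}
the system $(A_d,B_d)$ is dissipative if some storage function $V:\mathbb{R}^n\to\mathbb{R}$ satisfies
\begin{align}
V(A_dx+B_du)-V(x)\le s(u,Cx+Du)
\label{eq:diss}
\end{align}
for all $(x,u)$. The next definition describes what the test in \cite[Theorem~9]{Koch20} delivers whenever it is feasible.

\begin{definition}
The data are certifying if there exist a supply rate with $Q\preceq0$ and a matrix $P\succ0$ such that \eqref{eq:diss} holds strictly with $V(x)=x^\top Px$ for all $(x,u)\neq0$ and all $(A_d,B_d)\in\Sigma_{X,U}$.
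\end{definition}

Setting $u=0$ shows that certifying data satisfy
\begin{align}
A_d^\top PA_d\prec P\quad\text{for all }(A_d,B_d)\in\Sigma_{X,U}.
\label{eq:lyap}
\end{align}
Conversely, let \eqref{eq:lyap} hold with $P\succ0$. By compactness, we can scale $P$ such that $P-A_d^\top PA_d\succeq C^\top C+I$ on $\Sigma_{X,U}$. Then \eqref{eq:diss} holds strictly for $s(u,y)=\gamma^2\|u\|^2-\|y\|^2$ with $\gamma$ large. Hence, being certifying is equivalent to \eqref{eq:lyap}, and also to verifying some finite $\mathcal{L}_2$-gain in this way.

\begin{definition}
For $0\le\theta\le1$, the least signal-to-noise ratio $\rho(n,m,\theta)$ is the infimum of
\begin{align*}
\frac{\|X\|_F^2}{\bar w^2}=\frac1{\bar w^2}\sum_{k=0}^{N-1}\|x_k\|^2
\end{align*}
over all $(A,B)$, all $N$, all inputs and all noise sequences with $\|\hat W\|\le\theta\bar w$ that produce certifying data from $x_0=0$.
\end{definition}

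The parameter $\theta$ describes how much of the bound the noise really uses. It is not known to the test. Note that $\bar w^2$ bounds the noise energy in each direction of the state space, so $\rho/n$ is the corresponding ratio per state. An experiment that is to succeed for all admissible noise must in particular succeed for $\hat W=0$, which is the case $\theta=0$.

We will use the following standard results: the strict S-lemma together with Finsler's lemma \cite{Boyd94}, Lidskii's theorem \cite[Section~III.4]{Bhatia97}, the strict bounded real lemma \cite{Gahinet94} and Douglas' lemma \cite{Douglas66}.

\begin{lemma}\label{lem:std}
Let $M_1,M_2$ be real symmetric matrices.
\begin{itemize}
\item[a)] If $\xi^\top M_1\xi>0$ for all $\xi\ne0$ with $\xi^\top M_2\xi\ge0$, then $M_1-\tau M_2\succ0$ for some $\tau\ge0$.
\item[b)] Let $\lambda(\cdot)$ be the decreasingly ordered vector of eigenvalues. Then $\lambda(M_1)-\lambda(M_2)$ is a convex combination of permutations of $\lambda(M_1-M_2)$.
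\item[c)] If $A$ is Schur stable and $\|F(zI-A)^{-1}\|<1$ for all $|z|=1$, then some $P\succ0$ satisfies
\begin{align*}
(Ax+v)^\top P(Ax+v)-x^\top Px<\|v\|^2-\|Fx\|^2
\end{align*}
for all $(x,v)\neq0$.
\item[d)] If $F_1F_1^\top\preceq F_2F_2^\top$, then $F_1=F_2\Omega$ with $\|\Omega\|\le1$.
\end{itemize}
\end{lemma}

In all proofs, we divide the signals by $\bar w$ and thus assume $\bar w=1$. We begin with a necessary condition for certifying data.

\section{Singular values of certifying input-state trajectories}
\label{sec:nec}
The arguments of this section need less than \eqref{eq:lyap}. It suffices that there are $P\succ0$ and $K\in\mathbb{R}^{m\times n}$ with
\begin{align}
(A_d+BK)^\top P(A_d+BK)\prec P
\label{eq:lyapK}
\end{align}
for all $A_d$ such that $(A_d,B)\in\Sigma_{X,U}$, where $B$ is the true input matrix. Certifying data satisfy this with $K=0$.

We first move the part of the noise that is correlated with the states into the system matrix. Let
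\begin{align*}
A_0:=A+\hat WX^\dagger,\qquad W_0:=\hat W(I-X^\dagger X).
\end{align*}
Then $X_+=A_0X+BU+W_0$, $W_0X^\top=0$ and $W_0W_0^\top\preceq\hat W\hat W^\top$. Since the data come from one trajectory, we have $X_+X_+^\top=\Gamma+x_Nx_N^\top-x_0x_0^\top$. Every $a$ with $B^\top a=0$ and $x_0^\top a=0$ therefore satisfies
\begin{align}
a^\top\Gamma a+(x_N^\top a)^2=a^\top A_0\Gamma A_0^\top a+\|W_0^\top a\|^2 .
\label{eq:traj}
\end{align}
Up to the noise, $A_0^\top$ thus does not contract this large subspace in the metric $\Gamma$. The following lemma, a version of the robust stability conditions in \cite{Waarde22a,Bisoffi22}, states that it has to contract in another metric.

\begin{lemma}\label{lem:ric}
Let \eqref{eq:lyapK} hold and put $A_K:=A_0+BK$. Then there exists $Y$ with $0\prec Y\prec\Gamma$ such that
\begin{align}
Y-\bar w^2I+W_0W_0^\top\succ A_KMA_K^\top,
\label{eq:ric}
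\end{align}
where $M:=(Y^{-1}-\Gamma^{-1})^{-1}\succ0$.
\end{lemma}
\begin{proof}
Let $R_0=I-W_0W_0^\top\succeq0$. Since $W_0X^\top=0$, we have $(A_0+\Delta,B)\in\Sigma_{X,U}$ whenever $\Delta\Gamma\Delta^\top\preceq R_0$. Take $(a,d)\ne0$ with $d^\top\Gamma d\le a^\top R_0a$, so that $a\neq0$. Choose $\Delta=R_0ad^\top/(a^\top R_0a)$ if $d\ne0$, and $\Delta=0$ otherwise. Then $\Delta\Gamma\Delta^\top\preceq R_0$ and $\Delta^\top a=d$. By Schur complements, \eqref{eq:lyapK} gives $(A_K+\Delta)P^{-1}(A_K+\Delta)^\top\prec P^{-1}$. With $b=A_K^\top a$, it follows that
\begin{align*}
a^\top P^{-1}a-(b+d)^\top P^{-1}(b+d)>0 .
\end{align*}
By Lemma~\ref{lem:std}a), there is $\tau\ge0$ such that the left-hand side exceeds $\tau(a^\top R_0a-d^\top\Gamma d)$ for all $(a,d)\ne0$. The choice $a=0$ shows that $\tau>0$ and $Y:=(\tau P)^{-1}\prec\Gamma$. Hence
\begin{align*}
a^\top(Y-R_0)a>(b+d)^\top Y(b+d)-d^\top\Gamma d
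\end{align*}
for all $a\ne0$ and all $d$. The maximum of the right-hand side over $d$ is attained and equals $b^\top Mb$.
\end{proof}

We can now state the inequality on which the sharp bounds of this paper rest. For $f\in\mathbb{R}^n$, let $f_1^\uparrow\le\dots\le f_n^\uparrow$ be the numbers $|f_j|$ in increasing order.

\begin{theorem}\label{thm:hardy}
Let \eqref{eq:lyapK} hold, let $\|\hat W\|\le\theta\bar w$ with $\theta^2\le\frac12$, and let $\mu\in\{1,\dots,n\}$ satisfy $\rank\begin{pmatrix}B&x_0\end{pmatrix}\le\mu$. Put $\beta:=(1-2\theta^2)/(1-\theta^2)$. Then $\sigma_1>\theta\bar w$, and all $f\ne0$ satisfy
\begin{align}
\begin{split}
&\sum_{j=1}^n\frac{(1-\theta^2)\bar w^2}{\sigma_j^2-\theta^2\bar w^2}\,(f_j^\uparrow)^2\\
&\qquad<\frac1\beta\sum_{j\le\mu}f_j^2+\sum_{j>\mu}(f_j-f_{j-\mu})^2 .
\end{split}
\label{eq:hardy}
\end{align}
For $\beta=0$, only vectors with $f_1=\dots=f_\mu=0$ are admitted, and the first term on the right is omitted.
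\end{theorem}
\begin{proof}
i) Take $Y$ and $M$ from Lemma~\ref{lem:ric} and define
\begin{gather*}
c=\frac{\theta^2}{1-\theta^2}=1-\beta,\\
\tilde\Gamma=\Gamma-cY,\qquad \tilde Y=Y-(1-\theta^2)I .
\end{gather*}
From $Y\prec\Gamma$ we get $\tilde\Gamma\succ\beta Y\succeq0$. This is where $\theta^2\le\frac12$ is needed. From \eqref{eq:ric} and $W_0W_0^\top\preceq\theta^2I$ we get $\tilde Y\succ A_KMA_K^\top\succeq0$. Moreover,
\begin{align}
\tilde\Gamma=\Gamma-\theta^2I-c\tilde Y\preceq\Gamma-\theta^2I,
\label{eq:gt}
\end{align}
which shows $\sigma_1>\theta$. Let $\mathcal S$ be the orthogonal complement of $x_0$ and the columns of $B$. Its codimension is at most $\mu$. For $0\ne a\in\mathcal S$ and $b=A_K^\top a=A_0^\top a$, identity \eqref{eq:traj} gives $a^\top(\Gamma-\theta^2I)a\le b^\top\Gamma b$. Therefore
\begin{align}
a^\top\tilde Ya>b^\top Mb,\qquad a^\top\tilde\Gamma a\le b^\top(\Gamma-cM)b .
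\label{eq:two}
\end{align}

ii) Let $r_1\le\dots\le r_n$ be the eigenvalues of $Y^{-1}\tilde\Gamma$, and let $\tilde r_1\le\dots\le\tilde r_n$ be those of $\tilde Y^{-1}\tilde\Gamma$. By i), we have $r_1>\beta$ and $\tilde r_1>0$. We claim that
\begin{align}
\tilde r_j<r_{j+\mu}-1\qquad\text{for }j\le n-\mu .
\label{eq:ladder}
\end{align}
Indeed, $M^{-1}(\Gamma-cM)=Y^{-1}\tilde\Gamma-I$ has the eigenvalues $r_i-1$. Hence, there is a subspace $\mathcal T$ of dimension $j+\mu$ on which $b^\top(\Gamma-cM)b\le(r_{j+\mu}-1)\,b^\top Mb$. The subspace $\{a\in\mathcal S\mid A_0^\top a\in\mathcal T\}$ has dimension at least $j$. By \eqref{eq:two}, its nonzero elements satisfy
\begin{align*}
0<a^\top\tilde\Gamma a\le(r_{j+\mu}-1)\,b^\top Mb .
\end{align*}
Thus $r_{j+\mu}>1$ and $a^\top\tilde\Gamma a<(r_{j+\mu}-1)\,a^\top\tilde Ya$. The Courant--Fischer theorem now yields \eqref{eq:ladder}.

iii) The matrices $\tilde\Gamma^{-1/2}Y\tilde\Gamma^{-1/2}$ and $\tilde\Gamma^{-1/2}\tilde Y\tilde\Gamma^{-1/2}$ have the decreasingly ordered eigenvalues $1/r_j$ and $1/\tilde r_j$. Their difference is $(1-\theta^2)\tilde\Gamma^{-1}$. By \eqref{eq:gt}, its $j$-th largest eigenvalue is at least $(1-\theta^2)/(\sigma_j^2-\theta^2)$. Lemma~\ref{lem:std}b) and the rearrangement inequality hence bound the left-hand side of \eqref{eq:hardy} from above by $\sum_jf_j^2(1/r_j-1/\tilde r_j)$. We apply \eqref{eq:ladder} for $j\le n-\mu$ and $1/\tilde r_j>0$ for the other indices. The last sum is then strictly smaller than
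\begin{align*}
\sum_{j\le\mu}\frac{f_j^2}{r_j}+\sum_{j>\mu}\Big(\frac{f_j^2}{r_j}-\frac{f_{j-\mu}^2}{r_j-1}\Big).
\end{align*}
In the first sum, $r_j>\beta$. In the second sum, $r_j>1$, and the Cauchy--Schwarz inequality gives
\begin{align*}
f_j^2\le r_j\Big((f_j-f_{j-\mu})^2+\frac{f_{j-\mu}^2}{r_j-1}\Big).
\end{align*}
This proves \eqref{eq:hardy}.
\end{proof}

\begin{remark}
Since $r_j\le\tilde r_j$, inequality \eqref{eq:ladder} forces the eigenvalues $r_j$ to increase by more than one every $\mu$ indices. The Lyapunov matrix must therefore differ more and more from any multiple of $\Gamma^{-1}$ as $n/\mu$ grows, unless the signals are large. The last step of the proof is the classical passage from a scalar Riccati inequality to a discrete Hardy inequality.
\end{remark}

In the next section, we construct data which show that little or nothing is lost in \eqref{eq:hardy}.

\section{The least signal-to-noise ratio}
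\label{sec:sharp}
Let $J\in\mathbb{R}^{n\times n}$ be the shift given by $(Jf)_j=f_{j-m}$, where $f_j=0$ for $j\le0$, and let
\begin{align*}
L:=(I-J)^\top(I-J).
\end{align*}
For $\theta=0$ and $\mu=m$, the right-hand side of \eqref{eq:hardy} is $f^\top Lf$. Since $(I-J)^{-1}=\sum_{k\ge0}J^k$, the entries of $L^{-1}$ are nonnegative and its diagonal entries are at least one.

\begin{lemma}\label{lem:delay}
Let $\theta^2\le\frac12$ and $G=\diag(g_1,\dots,g_n)\succ L^{-1}$. Then there exist a system consisting of $m$ weighted delay lines and certifying data with $x_0=0$, $\|\hat W\|=\theta\bar w$ and $XX^\top=(1-\theta^2)\bar w^2G$. For $\theta=0$, one can take $N=n+m$.
\end{lemma}
\begin{proof}
Put $\gamma_j=(1-\theta^2)g_j$. As $g_j>1$, we have $\gamma_j>\theta^2$. Define $B=\begin{pmatrix}e_{n-m+1}&\cdots&e_n\end{pmatrix}$, $Ae_j=0$ for $j\le m$, and
\begin{align*}
Ae_{j+m}=\sqrt{(\gamma_j-\theta^2)/\gamma_{j+m}}\;e_j\quad\text{for }j\le n-m .
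\end{align*}
We apply one input pulse $Bu=\sqrt{\gamma_j-\theta^2}\,e_j$ for each $j>n-m$. If $\theta>0$, we also apply one noise pulse $\theta e_j$ for each $j\le n$. After each pulse, we wait until the state has returned to zero before applying the next pulse or ending the record. For $\theta=0$, this takes $n+m$ steps.

Every $x_k$ is a multiple of some $e_j$, so $\Gamma$ is diagonal. By downward induction on $j$, its $j$-th entry is $(\gamma_j-\theta^2)+\theta^2=\gamma_j$. At each time, at most one of $x_k$, $u_k$, $\hat w_k$ is nonzero. Hence $\rank Z=n+m$, $XU^\top=0$, $\hat WZ^\top=0$ and $\hat W\hat W^\top=\theta^2I$. Every $(A+\Delta,B_d)\in\Sigma_{X,U}$ therefore satisfies $\theta^2I+\Delta\Gamma\Delta^\top\preceq I$, which means that $\|\Delta x\|\le\|G^{-1/2}x\|$ for all $x$.

The entries of the nilpotent matrix $G^{-1/2}AG^{1/2}$ lie between zero and those of $J^\top$. For $|z|=1$, the Neumann series thus shows that the entries of
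\begin{align*}
G^{-1/2}(zI-A)^{-1}=(zI-G^{-1/2}AG^{1/2})^{-1}G^{-1/2}
\end{align*}
are bounded in modulus by those of $(I-J^\top)^{-1}G^{-1/2}$. The squared norm of the latter matrix is $\|G^{-1/2}L^{-1}G^{-1/2}\|<1$. Lemma~\ref{lem:std}c) with $F=G^{-1/2}$ and $v=\Delta x$ gives \eqref{eq:lyap}.
\end{proof}

Combining the two sections leads to our main result. It is stated in terms of
\begin{align*}
E_{n,m}:=\sum_{j=1}^n\lceil j/m\rceil^2 ,
\end{align*}
which equals $n(n+m)(2n+m)/(6m^2)$ if $m$ divides $n$, and which is asymptotic to $n^3/(3m^2)$ as $n/m\to\infty$.

\begin{theorem}\label{thm:main}
Let $1\le m\le n$.
\begin{enumerate}
\item If $\theta^2\le\frac12$, then
\begin{align*}
0\le(1-\theta^2)E_{n,m}-\rho(n,m,\theta)\le\theta^2\frac{n^2}{m}.
\end{align*}
In particular, $\rho(n,m,0)=E_{n,m}$.
\item If $\frac12<\theta^2\le1$, then
\begin{align*}
\frac{n-m-1}{2}\le\rho(n,m,\theta)\le\frac n2 .
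\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $\ell_j=\lceil(n+1-j)/m\rceil$ be the number of indices $j,j+m,j+2m,\dots$ that do not exceed $n$. Then $\sum_j\ell_j^2=E_{n,m}$ and $\sum_{j\le m}\ell_j=n$. Given certifying data, we apply Theorem~\ref{thm:hardy} with $\mu=m$ to
\begin{align*}
f_j=\beta\ell_j\;\;(j\le m),\qquad f_j=f_{j-m}+\ell_j\;\;(j>m).
\end{align*}
The increment at index $j$ enters $\ell_j$ components of $f$. Hence, both $\sum_jf_j$ and the right-hand side of \eqref{eq:hardy} equal
\begin{align*}
\phi:=\beta\sum_{j\le m}\ell_j^2+\sum_{j>m}\ell_j^2 .
\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:hardy} give
\begin{align*}
\phi^2=\Big(\sum_jf_j^\uparrow\Big)^2\le\phi\sum_j\frac{\sigma_j^2-\theta^2}{1-\theta^2}.
\end{align*}
The last sum is thus at least $\phi$. This is also true if $\phi=0$, because $\sigma_1>\theta$. We obtain
\begin{align*}
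\|X\|_F^2\ge(1-\theta^2)E_{n,m}-\theta^2\sum_{j\le m}\ell_j(\ell_j-1),
\end{align*}
and the lower bound on $\rho$ follows from $\ell_j-1\le n/m$.

For the upper bound, let $g=L^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones. The symmetric matrix $\diag(g)-L^{-1}$ has zero row sums and nonpositive off-diagonal entries, so it is positive semidefinite. Lemma~\ref{lem:delay} hence applies to $G=(1+\varepsilon)\diag(g)$ for every $\varepsilon>0$. Finally,
\begin{align*}
\mathbf 1^\top g=\|(I-J^\top)^{-1}\mathbf 1\|^2=\sum_j\ell_j^2=E_{n,m}.
\end{align*}

2) For certifying data, Lemma~\ref{lem:ric} gives $\Gamma\succ I-W_0W_0^\top$. If the unit vector $a$ is orthogonal to $x_N$ and to the columns of $B$, then $\|W_0^\top a\|^2\le a^\top\Gamma a$ by \eqref{eq:traj}, and so $a^\top\Gamma a>\frac12$. This holds on a subspace of dimension at least $n-m-1$, which proves the lower bound.

For the upper bound, take $A=0$, $B=0$ and $1/\sqrt2<\vartheta\le\theta$. Apply a unit pulse at each input and the $n$ noise pulses $\vartheta e_j$, separated in time as in the proof of Lemma~\ref{lem:delay}. Then $\Gamma=\vartheta^2I$, and all consistent systems satisfy $\vartheta^2(I+A_dA_d^\top)\preceq I$. Hence $\|A_d\|<1$, and \eqref{eq:lyap} holds with $P=I$. Now let $\vartheta\to1/\sqrt2$.
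\end{proof}

\begin{remark}
The noise can reach directions of the state space that the input reaches only indirectly. By Theorem~\ref{thm:main}, this saves at most a factor of about two for large $n/m$ if the energy bound $\bar w^2$ overestimates $\|\hat W\|^2$ by a factor of two or more. With any tighter bound, favorable noise removes the cubic growth altogether.
\end{remark}

\begin{remark}
The lower bounds only use \eqref{eq:lyapK}. Theorem~\ref{thm:main} therefore holds unchanged if $B$ is known to the test. It also holds unchanged if one asks for a state feedback that stabilizes all consistent systems with a common quadratic Lyapunov function, as in \cite{Waarde22a,Bisoffi22,Peregudin26b}.
\end{remark}

\begin{remark}
A free initial state is worth one input. If $m<n$ and the infimum is also taken over $x_0$, then part 1) holds with $m+1$ in place of $m$ in both bounds. For the lower bound, use $\mu=m+1$. For the upper bound, use $m+1$ delay lines, remove the input of one of them and start its pulse from $x_0$.
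\end{remark}

For vanishing noise, the same argument also gives the sharp limit in the spectral norm. With one input, it describes all possible singular values.

\begin{proposition}\label{prop:sv}
Consider data with $x_0=0$ and $\hat W=0$.
\begin{enumerate}
\item Certifying data satisfy
\begin{align*}
\bar w<2\sin\Big(\frac{\pi}{4\lceil n/m\rceil+2}\Big)\|X\|,
\end{align*}
and the constant cannot be reduced for any $n$ and $m$.
\item For $m=1$, the numbers $0<\sigma_1\le\dots\le\sigma_n$ are the singular values of $X$ for some certifying data if and only if
\begin{align}
\diag(\sigma_1^2,\dots,\sigma_n^2)\succ\bar w^2\big(\min\{i,j\}\big)_{i,j=1}^n .
\label{eq:minij}
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
1) By \eqref{eq:hardy}, the smallest eigenvalue of $L$ exceeds $\sigma_n^{-2}$. Lemma~\ref{lem:delay}, with $G$ a multiple of $I$, shows that this is sharp. Up to a permutation, $L$ is a direct sum of tridiagonal matrices with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$, the largest of size $\lceil n/m\rceil$. Such a matrix of size $\ell$ has the positive eigenvector with entries $\sin(j\pi/(2\ell+1))$. Its smallest eigenvalue is hence $4\sin^2(\pi/(4\ell+2))$, cf.~\cite{Fan55}.

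2) For $m=1$, we have $L^{-1}=(\min\{i,j\})_{i,j}$, so sufficiency follows from Lemma~\ref{lem:delay}. For necessity, let $f\ne0$ and put $\hat f_j=\sum_{i\le j}|f_i-f_{i-1}|\ge|f_j|$. This vector is nondecreasing, and \eqref{eq:hardy} yields
\begin{align*}
\sum_j\frac{f_j^2}{\sigma_j^2}\le\sum_j\frac{\hat f_j^2}{\sigma_j^2}<\hat f^\top L\hat f=f^\top Lf .
\end{align*}
Thus $\diag(\sigma_j^{-2})\prec L$, which is equivalent to \eqref{eq:minij}.
\end{proof}

\section{Dissipativity without a common storage function}
\label{sec:any}
So far, we required one positive definite storage function and $Q\preceq0$. Already \cite[Proposition~13]{Koch20} allows indefinite storage functions and arbitrary $Q$, and one could also let the storage function depend on $(A_d,B_d)$. We now show that for $\theta^2<\frac12$ none of this removes the cubic growth. We also allow a few directions in which the noise is large.

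The obstruction is a consistent system with an uncontrollable eigenvalue on the unit circle. Such systems, and the pencil formed by $X_+$ and $X$, are also used in \cite{Peregudin26a,Peregudin26b}. Here, we show that one exists whenever the state energy is small, whatever the true system is. The passage from complex to real matrices follows the idea behind the second singular value in the real stability radius formula \cite{Qiu95}.

\begin{lemma}\label{lem:mode}
Let $x_0$ be arbitrary, $\|\hat W\|<\bar w$ and $\theta^2<\frac12$. Suppose that at most $q$ singular values of $\hat W$ exceed $\theta\bar w$, and put $\nu:=m+q+3$. If
\begin{align}
\frac{\|X\|_F^2}{\bar w^2}<\frac{(1-\sqrt2\,\theta)^2}{\pi^2}\,\nu\Big\lfloor\frac{n}{2\nu}\Big\rfloor^3,
\label{eq:small}
\end{align}
then the interior of $\Sigma_{X,U}$ contains a pair $(A_1,B_1)$ with $a^\top A_1=\lambda a^\top$ and $a^\top B_1=0$ for some $0\ne a\in\mathbb{C}^n$ and $|\lambda|=1$.
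\end{lemma}
\begin{proof}
Put $h=\lfloor n/(2\nu)\rfloor$, which is positive by \eqref{eq:small}. Choose $\omega<1$ so close to one that $\|\hat W\|\le\omega$, $\kappa:=\omega-\sqrt2\,\theta>0$ and
\begin{align}
\tr\Gamma<\kappa^2\nu h^3/\pi^2 .
\label{eq:small2}
\end{align}

i) Let $\mathcal S$ be the orthogonal complement of $x_0$, $x_N$, the columns of $B$, and the left singular vectors of $\hat W$ whose singular values exceed $\theta$. Its codimension is at most $\nu-1$. For $a\in\mathcal S$, write $v=\Gamma^{1/2}a$ and $Tv=\Gamma^{1/2}A_0^\top a$. This defines a linear map $T$ from $\mathcal V=\Gamma^{1/2}\mathcal S$ to $\mathbb{R}^n$, and \eqref{eq:traj} reads
\begin{align*}
\|Tv\|^2+\|W_0^\top a\|^2=\|v\|^2 .
\end{align*}
By the polar decomposition, $T=O|T|$, where $O$ is an orthogonal $n\times n$ matrix and $0\preceq|T|\preceq I$ acts on $\mathcal V$. Hence
\begin{align*}
\|Tv-Ov\|^2+\|W_0^\top a\|^2&=2v^\top(I-|T|)v\\
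&\le2v^\top(I-|T|^2)v\\
&=2\|W_0^\top a\|^2\le2\theta^2\|a\|^2 .
\end{align*}
The resulting inequality between norms extends to the complexification of $\mathcal S$. There, we also have
\begin{align*}
\|(X_+-\lambda X)^\top a\|^2=\|Tv-\lambda v\|^2+\|W_0^\top a\|^2
\end{align*}
for all $\lambda\in\mathbb{C}$. The triangle inequality gives
\begin{align}
\|(X_+-\lambda X)^\top a\|\le\sqrt2\,\theta\|a\|+\|Ov-\lambda v\| .
\label{eq:tri}
\end{align}

ii) Order an orthonormal complex eigenbasis of $O$ by the arguments of the eigenvalues in $[0,2\pi)$, and form $h$ disjoint groups of $2\nu$ consecutive vectors. There are $|\lambda_i|=1$ and $\delta_i>0$ with $\sum_i\delta_i\le\pi$ such that the eigenvalues of the $i$-th group lie within distance $\delta_i$ of $\lambda_i$. Let $\mathcal V_i$ be the intersection of the span of this group with the complexification of $\mathcal V$. The spaces $\mathcal V_i$ are mutually orthogonal and have dimension at least $\nu+1$.

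Suppose that, for every $i$, the compression of $\Gamma^{-1}$ to $\mathcal V_i$ has $\nu$ eigenvalues not exceeding $\delta_i^2/\kappa^2$. The corresponding orthonormal eigenvectors satisfy $v^*\Gamma v\ge(v^*\Gamma^{-1}v)^{-1}\ge\kappa^2/\delta_i^2$. By convexity,
\begin{align*}
\tr\Gamma\ge\kappa^2\nu\sum_i\delta_i^{-2}\ge\kappa^2\nu h^3/\pi^2,
\end{align*}
contradicting \eqref{eq:small2}. For some $i$, two eigenvalues of the compression hence exceed $\delta_i^2/\kappa^2$. On the span of their eigenvectors, $\|Ov-\lambda_iv\|\le\delta_i\|v\|\le\kappa\|a\|$. Put $\lambda=\lambda_i$ and $\zeta=(X_+-\lambda X)^\top a$. By \eqref{eq:tri}, we have $\|\zeta\|\le\omega\|a\|$ for all $a$ in a two-dimensional complex subspace.

iii) The complex quadratic form $\omega^2a^\top a-\zeta^\top\zeta$ has a zero $a\ne0$ in this subspace. For this $a$, define
\begin{align*}
\Phi=\begin{pmatrix}\re a^\top\\ \im a^\top\end{pmatrix},\qquad
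F=\begin{pmatrix}\re(\lambda a^\top)&0\\ \im(\lambda a^\top)&0\end{pmatrix},
\end{align*}
with $F\in\mathbb{R}^{2\times(n+m)}$. The rows of $\Xi=\Phi X_+-FZ$ are $\re\zeta^\top$ and $\im\zeta^\top$. By the choice of $a$,
\begin{align*}
\omega^2\Phi\Phi^\top-\Xi\,\Xi^\top=\tfrac12\big(\omega^2\|a\|^2-\|\zeta\|^2\big)I\succeq0 .
\end{align*}
Let $\Theta=X_+Z^\dagger$, $W_1=X_+-\Theta Z=\hat W(I-Z^\dagger Z)$ and $R_1=\omega^2I-W_1W_1^\top\succeq0$. We have $\Xi=\Phi W_1-F_1$ with $F_1=(F-\Phi\Theta)Z$. Since $W_1Z^\top=0$, it follows that $F_1F_1^\top\preceq\Phi R_1\Phi^\top$. By Lemma~\ref{lem:std}d), $F_1=\Phi R_1^{1/2}\Omega$ with $\|\Omega\|\le1$. The real pair
\begin{align*}
\begin{pmatrix}A_1&B_1\end{pmatrix}:=\Theta+R_1^{1/2}\Omega Z^\dagger
\end{align*}
satisfies $\Phi\begin{pmatrix}A_1&B_1\end{pmatrix}=F$, that is, $a^\top A_1=\lambda a^\top$ and $a^\top B_1=0$. Its residual $W=W_1-R_1^{1/2}\Omega Z^\dagger Z$ satisfies $WW^\top\preceq W_1W_1^\top+R_1=\omega^2I$. As $\omega<1$, the pair lies in the interior of $\Sigma_{X,U}$.
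\end{proof}

In particular, data satisfying the assumptions of Lemma~\ref{lem:mode} cannot establish stabilizability. A small further perturbation turns the uncontrollable mode into a periodic motion with negative supply.

\begin{theorem}\label{thm:any}
Let the assumptions of Lemma~\ref{lem:mode}, including \eqref{eq:small}, hold. Then, for all $C\ne0$, all $D$ and every $\Pi$ with at least $p$ negative eigenvalues, some system in $\Sigma_{X,U}$ admits no storage function.
\end{theorem}
\begin{proof}
Take $(A_1,B_1)$, $a$ and $\lambda$ from Lemma~\ref{lem:mode}. Since $n\ge2\nu\ge m+2$, we can perturb $B_1$ slightly such that it has full column rank and still satisfies $a^\top B_1=0$. We work over $\mathbb{R}$ if $\lambda=\pm1$ and over $\mathbb{C}$ otherwise.

The matrix $\begin{pmatrix}A_1-\lambda I&B_1\end{pmatrix}$ has rank less than $n$. Its kernel thus contains the image of an injective matrix $\Psi$ with $m+1$ columns. Since $C\ne0$, the matrix
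\begin{align*}
H=\begin{pmatrix}0&I\\C&D\end{pmatrix}
\end{align*}
has rank at least $m+1$, so there are $\Psi_i\to\Psi$ with $H\Psi_i$ injective. Counting dimensions, the image of $H\Psi_i$ meets the negative spectral subspace of $\Pi$ nontrivially. We thus find unit vectors $z_i=(\xi_i,\eta_i)$ in the image of $\Psi_i$ with
\begin{align}
z_i^*H^\top\Pi Hz_i<0 .
\label{eq:neg}
\end{align}
Along a subsequence, $z_i\to z=(\xi,\eta)$ with $A_1\xi+B_1\eta=\lambda\xi$. Choose roots of unity $\lambda_i\to\lambda$, equal to $\lambda$ if $\lambda$ is real and nonreal otherwise. Then $d_i:=\lambda_i\xi_i-A_1\xi_i-B_1\eta_i\to0$.

There are real matrices $\Delta_i\to0$ with $\Delta_iz_i=d_i$ for large $i$. For real $\lambda$, take $\Delta_i=d_iz_i^\top$. For nonreal $\lambda$, the vectors $\re z$ and $\im z$ are linearly independent. Otherwise, $z$ could be scaled to be real, and $A_1\xi+B_1\eta=\lambda\xi$ would give first $\xi=0$ and then $\eta=0$. In this case, we can therefore take
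\begin{align*}
\Delta_i=\begin{pmatrix}\re d_i&\im d_i\end{pmatrix}\begin{pmatrix}\re z_i&\im z_i\end{pmatrix}^\dagger .
\end{align*}

For large $i$, the system $\begin{pmatrix}A_1&B_1\end{pmatrix}+\Delta_i$ belongs to $\Sigma_{X,U}$ and has the periodic trajectory $(x_k,u_k)=\re(\lambda_i^kz_i)$. The supply over one period is a positive multiple of the left-hand side of \eqref{eq:neg}, and hence negative. Summing \eqref{eq:diss} over this period gives a contradiction for every function $V$.
\end{proof}

\begin{remark}
The condition on $\Pi$ holds for the $\mathcal{L}_2$-gain with any $\gamma$, for passivity, and for any value of the shortage of passivity studied in \cite{Koch20}. For fixed $q$ and $\theta$ and large $n/m$, the right-hand side of \eqref{eq:small} is of order $n^3/m^2$. By Theorem~\ref{thm:main}, this order cannot be improved. We do not claim that the constant is sharp.
\end{remark}

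\section{Examples}
We illustrate the results with two examples that can be followed by hand. The first concerns the size of the limit, and the second the role of the data length.

\subsection{Example 1}
Let $n=4$, $m=1$ and $\hat W=0$. Then $E_{4,1}=30$ and $L^{-1}\mathbf 1=(4,7,9,10)^\top$. The optimal delay line has $B=e_4$, and the only nonzero entries of $A$ are
\begin{align*}
A_{12}=\sqrt{4/7},\quad A_{23}=\sqrt{7/9},\quad A_{34}=\sqrt{9/10}.
\end{align*}
The pulse $u_0=\sqrt{10}$ and $N=5$ samples give $\|X\|_F^2=30$. These data are certifying for every $\bar w<1$. No fourth-order single-input system, started at rest, tolerates a bound $\bar w>1$ with the same state energy and $\hat W=0$. Perfectly conditioned data are not optimal: if all singular values of $X$ are equal, Proposition~\ref{prop:sv} requires a ratio above $1/\sin^2(\pi/18)\approx33.2$.

For $n=100$ and $m=1$, Theorem~\ref{thm:main} gives $\rho=338350$ at $\theta=0$. At $\theta^2=\frac12$, it gives $164175\le\rho\le169175$. For every $\theta^2>\frac12$, it gives $49\le\rho\le50$.

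\subsection{Example 2}
Suppose that $\|\hat w_k\|<\varepsilon$ for all $k$, and that this knowledge is converted into the bound $\bar w^2=N\varepsilon^2$, as in the second example of \cite{Koch20}. Then $\|\hat W\|_F<\bar w$, so at most three singular values of $\hat W$ exceed $\bar w/2$. Theorem~\ref{thm:any} applies with $\theta=\frac12$ and $q=3$, without any further assumption on the noise. If all systems in $\Sigma_{X,U}$ are dissipative for a supply rate as in that theorem, then
\begin{align*}
\frac1N\sum_{k=0}^{N-1}\|x_k\|^2\ge\frac{m+6}{116}\Big\lfloor\frac{n}{2m+12}\Big\rfloor^3\varepsilon^2 .
\end{align*}
The right-hand side does not depend on $N$. With this conversion, neither a longer experiment nor a fortunate noise sequence avoids the cubic growth of the required state power.

\section{Conclusion and Outlook}
We have determined the least signal-to-noise ratio at which one trajectory, started at rest, can verify a finite $\mathcal{L}_2$-gain with a common quadratic storage function under a spectral norm bound on the process noise. The value is exact for vanishing noise, and exact to leading order in $n/m$ otherwise. It changes from cubic to linear in the system order when the actual noise may exceed $1/\sqrt2$ of its bound. Strictly below this threshold, the cubic order holds for arbitrary system-dependent storage functions.

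The sharp constant in the latter setting remains open. Our results also do not cover noise that is known to act on a proper subspace of the state space, or tests that use sample-wise noise bounds directly \cite{Bisoffi21}. It would be interesting to know the corresponding limits, as well as the limit for input-output data.

\end{document}
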